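# Coverage accuracy and optimal length of confidence intervals for quantiles with partly interval censored data

Claude

*Autonomous unpublished manuscript*

The coverage accuracy equations of Ren (2008) for censored quantiles are theoretical, in that their critical values depend on the unknown distribution. This article determines what an interval computed from the data can achieve when $m$ of $n$ lifetimes are observed exactly and the rest are interval censored (Case 1). We assume that lifetimes and examination times have densities bounded away from zero and infinity on $[0,1]$, and that the lifetime distribution function lies in a Hölder ball of order $s\ge1$. Randomization is allowed. For all $0\le m\le n$ and all small $\epsilon\ge0$, the minimax expected length of an interval whose coverage is within $\epsilon$ of the nominal level, on both sides, is of order

$$\min\Big\{1,\ \Big(\frac{\log(1/\epsilon)}{n}\Big)^{s/(2s+1)},\ \max\Big(\frac1m,\frac1{(mn)^{1/4}}\Big)\Big\}.$$

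Thus, for $1\le m\le n^{1/3}$, exact coverage forces length $1/m$, however many censored observations there are and however smooth the distribution is. We construct intervals that are exact in finite samples for every continuous lifetime distribution and attain the bound for $\epsilon=0$. When $n^{1/3}\ll m\ll n$ and the densities are continuous, they come arbitrarily close to the best length constant of any interval that is asymptotically valid in a locally uniform sense.

## 1. Introduction

With a complete sample, a randomized pair of order statistics covers a quantile with exactly the nominal probability. Without randomization, smoothed empirical likelihood gives coverage error $O(n^{-1})$, and $O(n^{-2})$ after Bartlett correction (Chen and Hall (1993)).

For censored samples, Ren (2008) constructed smoothed weighted empirical likelihood ratio confidence intervals (WELRCI) for the quantile $\theta_0=F_0^{-1}(q)$. Under a Lipschitz condition on the distribution of the leading term of the log-likelihood ratio, equation (3.16) of that paper reads

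$$P\{X_L^{(k)}\le\theta_0\le X_U^{(k)}\}=1-\alpha+O(C_n^{-(k+1)}),\qquad k\le4. \tag{1.1}$$

Here $C_n=n^{1/3}$ for interval censored data and $C_n=\sqrt n$ for partly interval censored data. The critical value behind (1.1) depends on $F_0$, and Remark 5 of that paper leaves open, for both types of data, what accuracy remains once it is estimated.

We study this question for all procedures at once. Let $X_1,\ldots,X_n$ be independent lifetimes with distribution function (d.f.) $F$.

***Case 1 partly interval censored sample.*** The observations are

$$\boldsymbol O_i=\begin{cases}X_i,&1\le i\le m,\\ (Y_i,\delta_i),\quad \delta_i=I\{X_i\le Y_i\},&m<i\le n,\end{cases} \tag{1.2}$$

where the examination times $Y_i$ are i.i.d. with d.f. $G$ and are independent of the lifetimes.

***Case 1 interval censored sample.*** This is (1.2) with $m=0$, also called current status data.

For $m=0$, the nonparametric maximum likelihood estimator has a cube root limit theory (Groeneboom and Wellner (1992)), and likelihood ratio intervals are asymptotically correct (Banerjee and Wellner (2005)). Han and Kato (2022) give Berry–Esseen bounds for the related limit in isotonic regression. When $m/n$ has a positive limit, the estimator is asymptotically normal at rate $\sqrt n$ (Huang (1999)).

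Minimax coverage errors were studied for other problems by Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022), within specified families of intervals. The length bounds of Low (1997) and Cai and Low (2004) apply to all intervals, but they do not count over-coverage as an error, as (1.1) does.

Under the density and smoothness assumptions of Section 2, we obtain the following results.

(a) We give a lower bound on the length of every confidence set with coverage error at most $\epsilon$, and show that its order is attained for all $m$, $n$ and small $\epsilon$. If $m=o(n^{1/3})$, an interval of length $O_p(n^{-1/3})$ can attain a prescribed rate of coverage accuracy, such as (1.1), only on a meagre set of continuous positive densities.

(b) We construct randomized intervals with coverage exactly $1-\alpha$ and expected length of order $\max\{m^{-1},(mn)^{-1/4}\}$. If $m\ge n^{1/3}$, the error term in (1.1) can therefore be removed altogether at length $O(n^{-1/3})$.

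(c) If $n^{1/3}\ll m\ll n$ and the densities are continuous, exactness costs an arbitrarily small factor in the asymptotic length.

Two points about the methods should be noted.

(i) The analyticity of power functions is a classical obstacle to similar tests (Linnik (1968)). We use it quantitatively, along a complex curve of null hypotheses that passes through many spatial scales. The curve ends at a signed measure, whose total variation produces the term $1/m$.

(ii) Our intervals use martingale betting on a bounded mean (Waudby-Smith and Ramdas (2024)) and a final randomization in the manner of Stevens (1950). Bets derived from a Gaussian experiment appear in Martinez-Taboada and Ramdas (2026), and the preprint arXiv:2612.40567 gives exact randomized intervals for a bounded mean. The ingredient specific to censoring is a bounded, exactly unbiased and monotone score, in which one exact lifetime removes the smoothing bias of a whole group of censored ones.

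Section 2 gives the lower bound. Section 3 constructs the exact intervals and determines the optimal length. Section 4 discusses efficient implementation, and Section 5 contains concluding remarks. Proofs are in Section 6 and the Appendix.

## 2. Coverage accuracy and length

Fix $q,\alpha\in(0,1)$, $A>1$ and $s\ge1$. Write $\theta(F)=F^{-1}(q)$ and $\theta_0=\theta(F_0)$. Unless otherwise stated, $G$ has a density $g$ on $[0,1]$ with $A^{-1}\le g\le A$.

Let $\mathcal D$ be the set of d.f.s with a continuous, strictly positive density $f$ on $[0,1]$. With $k=\lceil s\rceil-1$, put

$$[F]_s=\sup_{x\ne y}\frac{|F^{(k)}(x)-F^{(k)}(y)|}{|x-y|^{s-k}},\qquad \mathcal F_s=\{F\in\mathcal D:\ A^{-1}\le f\le A,\ [F]_s\le A\}.$$

For $F_0\in\mathcal D$ and $0<\rho<\min f_0$, define the neighborhood

$$\mathcal N_s(F_0,\rho)=\{F_0+\Delta:\ \Delta\in C_c^\infty(0,1),\ \|\Delta'\|_\infty+[\Delta]_s\le\rho\}.$$

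A confidence set $S$ is a jointly measurable random set depending on the data and on an independent uniform variable $U$. Its length $|S|$ is its Lebesgue measure, and its *coverage error* is

$$e(F)=|P_F\{\theta(F)\in S\}-(1-\alpha)|.$$

With the conventions $r=\infty$ for $m=0$ and $\log(1/0)=\infty$, let

$$r=\max\{m^{-1},(mn)^{-1/4}\},\qquad \ell=\min\Big\{1,\ r,\ \Big(\frac{\log(1/\epsilon)}n\Big)^{s/(2s+1)}\Big\}. \tag{2.1}$$

**Theorem 1.** *Let $F_0\in\mathcal D$, $0<\rho<\min f_0$ and $\eta>0$. There are constants $c,\epsilon_0>0$, not depending on $m$ or $n$, such that the following holds for $0\le m\le n$ and $0\le\epsilon\le\epsilon_0$. If $e(F)\le\epsilon$ for all $F\in\mathcal N_s(F_0,\rho)$, then*

$$|P_{F_0}\{t\in S\}-(1-\alpha)|\le\eta\qquad\text{whenever }|t-\theta_0|\le c\ell. \tag{2.2}$$

*In particular, taking $\eta=(1-\alpha)/2$ gives $E_{F_0}|S|\ge(1-\alpha)c\ell$. The set $S$ is allowed to depend on $F_0$ and $G$.*

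Equation (1.1) concerns one distribution at a time, whereas Theorem 1 assumes uniformity. The next corollary removes that assumption. We give $\mathcal D$ the uniform distance between densities, which makes it a Baire space.

**Corollary 1.** *Let $m=o(n^{1/3})$, let $\epsilon_n\to0$, and let $S_n$ be any sequence of confidence intervals, with coverage errors $e_n$. Then the set of $F\in\mathcal D$ for which both $e_n(F)=O(\epsilon_n)$ and $|S_n|=O_p(n^{-1/3})$ is meagre.*

***Remark 1.*** *Consequence for the WELRCI.* For Case 1 interval censored data, no bootstrap, subsampling scheme or smoothing can give both (1.1) and length $O_p(n^{-1/3})$ throughout $\mathcal D$. The same is true with any slower prescribed rate in place of (1.1). This does not contradict Ren's theoretical equation, whose critical value uses $F_0$. Nor does it exclude such rates on classes with $s>1$, which are meagre in $\mathcal D$.

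***Remark 2.*** *Exact limits are exact observations.* Suppose that $P_F\{T\le\theta(F)\}=\gamma$ for all $F\in\mathcal D$. Given $0<a<b<1$, let $F$ have a continuous density that vanishes exactly on $[a,b]$, with $F(a)=q$. This $F$ is a limit of members of $\mathcal D$ with quantile $a$, and also of members with quantile $b$. Hence $P_F\{a<T\le b\}=0$.

On the event that none of $X_1,\ldots,X_m$ lies in $[a,b]$, every $P_{F_0}$ with $F_0\in\mathcal D$ is absolutely continuous with respect to $P_F$. Taking a union over rational $a,b$ shows that, almost surely, $T\in\{X_1,\ldots,X_m\}$ or $T\notin(0,1)$.

So the censored data can only help to choose among the exact observations, whose spacings are of order $1/m$. This is an analogue of the theorem of Robbins (1944) on distribution-free tolerance limits.

## 3. Exact confidence intervals

Let $m\ge1$. Set aside $n_0$ censored observations as a *pilot sample*, and let $\tilde\theta$ be the smallest minimizer over $t\ge0$ of

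$$\sum_{j\in\text{pilot}}(\delta_j-q)I\{Y_j\le t\}. \tag{3.1}$$

From the other censored observations form disjoint groups $\mathcal J_1,\ldots,\mathcal J_m$, each of size $N\ge0$. The pilot and the groups are selected by index. For a bandwidth $h>0$ and $j\in\mathcal J_i$, put

$$K_j=e^{-|Y_j-\tilde\theta|/h},\qquad \pi_j=K_j\Big/\sum_{l\in\mathcal J_i}K_l,$$

and define the scores

$$\xi_i(t)=I\{X_i\le t\}-q+\sum_{j\in\mathcal J_i}\pi_j\big(\delta_j-I\{X_i\le Y_j\}\big). \tag{3.2}$$

The sum in (3.2) has mean zero for every $F$ and $G$. When $t$ is near $\tilde\theta$ and $h$ is small, it cancels most of the variation of $I\{X_i\le t\}$.

Next, choose concave *stake functions* $\psi_1,\ldots,\psi_m$ on $[0,1]$ satisfying

$$0\le\psi_i(x)\le\tfrac12\min\{x,1-x\}. \tag{3.3}$$

Both $h$ and the $\psi_i$ may depend on the pilot sample. For $0<\gamma<1$, define

$$M_0^\gamma(t)=\gamma,\qquad M_i^\gamma(t)=M_{i-1}^\gamma(t)+\psi_i\big(M_{i-1}^\gamma(t)\big)\xi_i(t), \tag{3.4}$$

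$$T_\gamma=\inf\{t\in\mathbb R:M_m^\gamma(t)\ge U\},\qquad S^*=[T_{1-\alpha/2},T_{\alpha/2}]. \tag{3.5}$$

A simple choice, depending only on $m$ and $n$, is

$$n_0=\Big\lfloor\frac{n-m}2\Big\rfloor,\quad N=\Big\lfloor\frac{n-m}{2m}\Big\rfloor,\quad h=\max\Big\{\frac1m,\sqrt{\frac mn}\Big\},\quad \psi_i(x)=\frac{x(1-x)}{8\sqrt{mh}}. \tag{3.6}$$

**Theorem 2.**

(i) *Let $1\le m\le n$. For every continuous $F$, every $G$ and every choice of tuning as above, $P_F\{T_\gamma\le\theta(F)\}=\gamma$ for all $\gamma$. The interval $S^*$ has coverage exactly $1-\alpha$, with error $\alpha/2$ in each tail.*

(ii) *With the choice (3.6) and $A^{-1}\le g\le A$,*

$$\sup_{F\in\mathcal F_1}E_F|S^*\cap[0,1]|\le C\max\{m^{-1},(mn)^{-1/4}\}.$$

(iii) *For $0\le m\le n$ and $0<\epsilon\le e^{-1}$, there is a randomized interval $S$, not depending on $G$, such that for all $F\in\mathcal F_s$ and $A^{-1}\le g\le A$,*

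$$e(F)\le\epsilon,\qquad E_F|S|\le C\{n^{-1}\log(1/\epsilon)\}^{s/(2s+1)}.$$

*The constants depend only on $q,\alpha,A$ and $s$.*

**Corollary 2.** *There are $c,C,\epsilon_0>0$, depending only on $q,\alpha,A$ and $s$, such that for $0\le m\le n$ and $0\le\epsilon\le\epsilon_0$,*

$$c\ell\le\inf_S\sup_{F\in\mathcal F_s}E_F|S|\le C\ell.$$

*The infimum is over all confidence sets, or all intervals, with $\sup_{\mathcal F_s}e(F)\le\epsilon$.*

**Table 1.** Order of the optimal length for $s=1$

| Exact observations | Small fixed $\epsilon$ | $\epsilon=n^{-k}$, $k>0$ | $\epsilon=0$ |
|---|---|---|---|
| $m=0$ | $n^{-1/3}$ | $(\log n/n)^{1/3}$ | $1$ |
| $1\le m\le n^{1/3}$ | $n^{-1/3}$ | $\min\{m^{-1},(\log n/n)^{1/3}\}$ | $m^{-1}$ |
| $n^{1/3}\le m\le n$ | $(mn)^{-1/4}$ | $(mn)^{-1/4}$ | $(mn)^{-1/4}$ |

***Remark 3.*** *Smoothness.* The last column of Table 1 is the same for every $s$, so smoothness does not shorten an exact interval. Exact coverage has the same optimal order of length as a small fixed coverage error if and only if $m\gtrsim n^{(2s-1)/(2s+1)}$. The censored data nevertheless help for every $m$ with $1\ll m\ll n$, since then $r\ll m^{-1/2}$.

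***Remark 4.*** *Case 2 data.* Suppose that each censored subject has two examination times, separated by at least a fixed positive amount. Suppose also that the average of their marginal densities lies between $A^{-1}$ and $A$. Then Theorems 1 and 2, and hence Corollary 2, remain true, with constants depending on the separation.

For the upper bounds, keep one of the two examinations at random. For the lower bound, the middle cell has probability bounded away from zero. Each censored likelihood factor in (6.1) below therefore still has the form $1+u$, with $u$ linear in $\Delta$, $Eu=0$ and $E|u|^2\le C\|\Delta\|_2^2$. The proof uses nothing else about these factors.

## 4. Implementation

In this section,

$$m/n^{1/3}\to\infty,\qquad m/n\to0,\qquad F_0\in\mathcal D,\qquad g\text{ is continuous and positive on }[0,1]. \tag{4.1}$$

Write $f_*=f_0(\theta_0)$, $g_*=g(\theta_0)$ and $z_*=\Phi^{-1}(1-\alpha/2)$, and put

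$$\sigma_n^2=\frac12\sqrt{\frac{q(1-q)f_*}{g_*mn}},\qquad s_n=\frac{\sigma_n}{f_*},\qquad h_n=\sqrt{\frac{q(1-q)m}{f_*g_*n}}. \tag{4.2}$$

### Selection of the bandwidth

Take $n_0=\lceil n(n/m^3)^{1/4}\rceil$ and $N=\lfloor(n-m-n_0)/m\rfloor$. For the finitely many $n$ with $N<1$, use (3.6) instead. Let $\hat f$ and $\hat g$ be positive, consistent estimates of $f_*$ and $g_*$ computed from the pilot sample; the Appendix gives an example. Set

$$h=\{q(1-q)/(\hat f\hat gN)\}^{1/2},\qquad \hat v=\hat fh/2.$$

### Selection of the stakes

Fix $\beta>0$, let $\varphi=\Phi'$, and take

$$\psi_i(x)=\min\Big\{\frac{\varphi(\Phi^{-1}(x))}{\sqrt{(m-i+1+\beta m)\hat v}},\ \frac x2,\ \frac{1-x}2\Big\}. \tag{4.3}$$

These functions are concave and satisfy (3.3). Errors in $\hat f$ and $\hat g$ therefore have no effect on coverage.

**Theorem 3.** *Assume (4.1).*

(i) *The exact interval $S^*$ with these choices satisfies $|S^*|/s_n\to2z_*\sqrt{1+\beta}$ in $P_{F_0}$-probability.*

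(ii) *Let $S_n$ be any intervals such that, for some $\rho>0$,*

$$\liminf_n\ \inf_{F\in\mathcal N_1(F_0,\rho)}P_F\{\theta(F)\in S_n\}\ge1-\alpha.$$

*If $P_{F_0}\{|S_n|\le\kappa s_n\}\to1$, then $\kappa\ge2z_*$.*

### Computation

The function $M_m^\gamma$ is nondecreasing and jumps only at exact observations. Each endpoint can thus be found by bisection over their order statistics. The whole calculation takes $O(n\log n)$ operations and needs no resampling.

## 5. Concluding remarks

For Case 1 data and the class $\mathcal F_1$, the number $n^{1/3}$ of exact observations separates two situations. Well below it, any improvement in coverage accuracy must be paid for in length, until the length reaches $1/m$. Above it, the coverage error can be made zero at no cost in the order of the length.

We have not found the sharp length constant when $m=O(n^{1/3})$ or when $m$ is proportional to $n$. Our constructions use randomization, and the interval in Theorem 2(iii) serves only to show that the lower bound is attained. Right censored and doubly censored data are not treated here.

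## 6. Proofs

**Proof of Theorem 1.** Expectations are under $F_0$, and $C$ denotes constants depending only on $F_0,q,A$ and $s$. Put $W_0=\min\{\theta_0,1-\theta_0\}/3$.

*Step 1: likelihood bounds.* For a smooth complex function $\Delta$ supported in $[\theta_0-2W_0,\theta_0+2W_0]$, let

$$L(\Delta)=\prod_{i\le m}\Big(1+\frac{\Delta'(X_i)}{f_0(X_i)}\Big)\prod_{j>m}\Big(1+\frac{\Delta(Y_j)\{\delta_j-F_0(Y_j)\}}{F_0(Y_j)\{1-F_0(Y_j)\}}\Big). \tag{6.1}$$

If $F_0+\Delta$ is a d.f., this is its likelihood ratio with respect to $F_0$.

The factors are independent and have the form $1+u$ with $Eu=0$. An exact factor has $E|u|=\|\Delta'\|_1$ and $E|u|^2\le C\|\Delta'\|_2^2$. A censored factor has $E|u|^2\le C\|\Delta\|_2^2$. For any product $\Pi$ of such factors,

$$E|\Pi-1|\le e^{\sum E|u|}-1,\qquad E|\Pi-1|^2=E|\Pi|^2-1\le e^{\sum E|u|^2}-1.$$

Apply these inequalities separately to the two products in (6.1). With

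$$d(\Delta)=n\|\Delta\|_2^2+m\min\{\|\Delta'\|_1,\|\Delta'\|_2^2\},$$

we obtain

$$E|L(\Delta)|\le e^{Cd(\Delta)},\qquad E|L(\Delta)-1|\le Cd(\Delta)^{1/2}\quad\text{if }d(\Delta)\le1. \tag{6.2}$$

*Step 2: a curve of null hypotheses.* We choose small constants $\rho_1,\zeta,c,\epsilon_0\in(0,1)$, in that order, with $c\le W_0$ and $\epsilon_0\le\eta$.

Fix $t$ with $|t-\theta_0|\le c\ell$, and put $a=q-F_0(t)$. Then $|a|\le c_1\ell$, where $c_1=c\max f_0$. If $a=0$ there is nothing to prove. Otherwise let

$$w=\min\{W_0,\zeta/(na^2)\},$$

and let $J\ge0$ be the least integer such that $W=2^Jw\ge(|a|/\rho_1)^{1/s}$. For small $c$ we have $W\le W_0$.

Fix a smooth function $b$ supported in $[-1,1]$ with $b(0)=1$, and put $b_k(x)=b(2^k(x-t)/W)$. For $z\in\mathbb C$, define

$$\Delta_z=a\Big\{b_0+\sum_{k=1}^Jz^k(b_k-b_{k-1})\Big\}. \tag{6.3}$$

Then $\Delta_z(t)=a$ for all $z$, and $\Delta_1=ab_J$.

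Since $W\le1$ and $|a|W^{-s}\le\rho_1$, we have $|a|(\|b_k'\|_\infty+[b_k]_s)\le C\rho_12^{ks}$. For small $\rho_1$ and real $z\in[0,2^{-s-1}]$, it follows that $F_0+\Delta_z$ belongs to $\mathcal N_s(F_0,\rho)$ and has quantile $t$. Hence the polynomial

$$p(z)=E\big[L(\Delta_z)\big(I\{t\in S\}-(1-\alpha)\big)\big]$$

satisfies

$$|p(z)|\le\epsilon,\qquad 0\le z\le2^{-s-1}. \tag{6.4}$$

*Step 3: growth of $p$.* We first show that, for small $c$,

$$m\min\{|a|,a^2/w\}\le\zeta. \tag{6.5}$$

This is trivial for $m=0$. If $r=1/m$, then $m|a|\le c_1$. If $r=(mn)^{-1/4}$, then, since $m\le n$,

$$ma^2/w=\max\{ma^2/W_0,\ mna^4/\zeta\}\le\max\{c_1^2/W_0,\ c_1^4/\zeta\}.$$

This proves (6.5).

For $|z|\le2^{1/4}$, summing the geometric series in (6.3) gives

$$\|\Delta_z\|_2^2\le Ca^2W,\qquad \|\Delta_z'\|_1\le C|a|2^{J/4},\qquad \|\Delta_z'\|_2^2\le Ca^22^{J/2}/w.$$

By $na^2w\le\zeta$ and (6.5), we get $d(\Delta_z)\le C2^J\zeta$.

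If $J\ge1$, then $w<W_0$, so $2^J\zeta=na^2W\le2\rho_1^{-1/s}n|a|^{2+1/s}$. Thus, for $\epsilon>0$ and any $J$, (2.1) gives

$$2^J\zeta\le1+2\rho_1^{-1/s}c_1^{2+1/s}\log(1/\epsilon). \tag{6.6}$$

*Step 4: continuation to $z=1$.* Let $\omega=\omega(s)>0$ be the harmonic measure at $1$ of the slit in the domain $\{|z|<2^{1/4}\}\setminus[0,2^{-s-1}]$. The two-constants theorem (Ransford (1995), Section 4.3) states that if $|p|\le B$ on the disc and $|p|\le\epsilon$ on the slit, then $|p(1)|\le\epsilon^\omega B^{1-\omega}$.

By (6.2) and (6.6), we may take $B=C\epsilon^{-\omega/2}$ once $c$ is small. Then (6.4) gives $|p(1)|\le C\epsilon^{\omega/2}$, which is at most $\eta/2$ for small $\epsilon_0$. If $\epsilon=0$, then $p$ vanishes identically.

Finally, $d(ab_J)\le C\zeta$ by $na^2w\le\zeta$ and (6.5). Hence, for small $\zeta$,

$$|P_{F_0}\{t\in S\}-(1-\alpha)-p(1)|\le E|L(ab_J)-1|\le C\sqrt\zeta\le\eta/2.$$

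This proves (2.2). The bound on $E|S|$ follows from Fubini's theorem, as in Pratt (1961). Note that, for a given $t$, the coverage assumption was used only for d.f.s with quantile $t$. □

**Proof of Corollary 1.** For an integer $K$, let $\mathcal E_K$ consist of those $F$ such that, for all $n\ge K$,

$$e_n(F)\le K\epsilon_n,\qquad P_F\{|S_n|>Kn^{-1/3}\}\le(1-\alpha)/4. \tag{6.7}$$

The set in the corollary is contained in $\bigcup_K\mathcal E_K$. Suppose that the closure of some $\mathcal E_K$ contains a ball with center $F_0$.

For each $n$, the map $F\mapsto P_F$ is continuous in total variation. The second inequality in (6.7) therefore holds at $F_0$.

The laws $P_F$, $F\in\mathcal D$, are mutually absolutely continuous. So there is a single countable set $Q$ that contains all atoms of the endpoints of all the $S_n$. Each $e_n$ is continuous at every $F$ with $\theta(F)\notin Q$, and the first inequality in (6.7) holds for all such $F$ in the ball.

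Apply the proof of Theorem 1 with $s=1$ and $\epsilon=K\epsilon_n$, and write $\ell_n$ for (2.1). For large $n$, it gives $P_{F_0}\{t\in S_n\}\ge(1-\alpha)/2$ for all $t\notin Q$ with $|t-\theta_0|\le c\ell_n$. Therefore

$$(1-\alpha)c\ell_n\le E_{F_0}\big|S_n\cap[\theta_0-c\ell_n,\theta_0+c\ell_n]\big|\le Kn^{-1/3}+(1-\alpha)c\ell_n/2.$$

This is impossible, because $n^{1/3}\ell_n\to\infty$. Hence every $\mathcal E_K$ is nowhere dense. □

**Proof of Theorem 2(i).** Write $\theta=\theta(F)$, and let $\tilde P$ and $\tilde E$ denote probability and expectation given the pilot sample.

Given the examination times, $\delta_j$ and $I\{X_i\le Y_j\}$ both have mean $F(Y_j)$. Thus, under $\tilde P$, the functions $\xi_i$ are i.i.d. and

$$\tilde E\xi_i(t)=F(t)-q,\qquad |\xi_i(t)|<2. \tag{6.8}$$

Concavity and (3.3) imply that $\psi_i$ is Lipschitz with constant $1/2$. For $|\xi|<2$, the map $(x,\xi)\mapsto x+\psi_i(x)\xi$ is therefore nondecreasing in both arguments, and it sends $x\in(0,1)$ into $(0,1)$.

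By induction, $M_m^\gamma(t)\in(0,1)$ is nondecreasing in $t$ and $\gamma$. It is right continuous in $t$ and jumps only at $X_1,\ldots,X_m$. Consequently, $T_\gamma$ is nonincreasing in $\gamma$, takes values in $\{X_1,\ldots,X_m,\pm\infty\}$, and satisfies

$$\tilde P\{T_\gamma\le t\}=\tilde EM_m^\gamma(t). \tag{6.9}$$

By (6.8), $M_i^\gamma(\theta)$ is a martingale, so (6.9) equals $\gamma$ at $t=\theta$. Since $F$ is continuous, $P\{T_\gamma=\theta\}=0$. The assertions follow. □

**Proof of Theorem 2(ii).** We first bound $v=\tilde E\xi_1(\theta)^2$. Suppose that $m\le n/4$, so that $N\ge cn/m$ and $n_0\ge cn$. With sums over $\mathcal J_1$, put

$$Z(x)=I\{x\le\theta\}-\sum_j\pi_jI\{x\le Y_j\}.$$

Conditioning on the examination times $\boldsymbol Y$ of this group gives

$$v=\tilde E\sum_j\pi_j^2F(Y_j)\{1-F(Y_j)\}+\tilde E\operatorname{Var}\{Z(X_1)\mid\boldsymbol Y\}. \tag{6.10}$$

Since $|Z|\le1$, the conditional variance is at most

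$$\int|Z|\,dF\le\sum_j\pi_j|F(Y_j)-q|\le A|\tilde\theta-\theta|+A\sum_j\pi_j|Y_j-\tilde\theta|.$$

We have $ch\le\tilde EK_j\le Ch$ and $\tilde E(K_j|Y_j-\tilde\theta|)\le Ch^2$. As $0\le K_j\le1$, Chernoff's inequality shows that the event

$$\mathcal A=\Big\{\sum_jK_j\ge\tfrac12\tilde E\sum_jK_j\Big\}$$

has $\tilde P(\mathcal A^c)\le e^{-cNh}$. On $\mathcal A$, we have $\pi_j\le CK_j/(Nh)$, and in particular $\sum_j\pi_j^2\le C/(Nh)$. Hence

$$v\le C\{h+(Nh)^{-1}+|\tilde\theta-\theta|\}.$$

By (3.6), $(Nh)^{-1}\le Ch$ and $h\ge n^{-1/3}$. The Appendix shows that

$$E|\tilde\theta-\theta|\le Cn_0^{-1/3}. \tag{6.11}$$

Thus $Ev\le Ch$. This also holds for $m>n/4$, since then $v\le4$ and $h\ge1/2$.

Now put $\lambda=(8\sqrt{mh})^{-1}\le1/8$. Fix $t\in(\theta,1]$, and write

$$M_i=M_i^\gamma(t),\qquad O_i=(1-M_i)/M_i,\qquad y_i=\lambda\xi_i(t),\qquad \mu=F(t)-q.$$

Since $|y_i|\le1/4$, (3.4) gives

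$$\frac{O_i}{O_{i-1}}=1-\frac{y_i}{1+(1-M_{i-1})y_i}\le1-y_i+2y_i^2.$$

Also $\xi_i(t)-\xi_i(\theta)=I\{\theta<X_i\le t\}$, so $\tilde E\xi_i(t)^2\le2v+2\mu$. Therefore

$$\tilde E(1-y_i+2y_i^2)\le\exp\{4\lambda^2v-\lambda\mu/2\}.$$

Using (6.9), $1-M_m\le O_m$ and $\mu\ge(t-\theta)/A$, we obtain

$$\tilde P\{T_\gamma>t\}\le\min\Big[1,\ \frac{1-\gamma}{\gamma}\exp\Big\{4m\lambda^2v-\frac{m\lambda(t-\theta)}{2A}\Big\}\Big].$$

Integrating over $t$ and then averaging over the pilot sample gives

$$E\{\min(T_\gamma,1)-\theta\}_+\le\frac{C(1+m\lambda^2Ev)}{m\lambda}\le C\sqrt{h/m}=Cr.$$

For $t<\theta$, use $O_{i-1}/O_i\le1+y_i+2y_i^2$ in the same way. This gives $E\{\theta-\max(T_\gamma,0)\}_+\le Cr$, and completes the proof. □

**Proof of Theorem 2(iii).** Put $H=\{n^{-1}\log(1/\epsilon)\}^{1/(2s+1)}$ and $a=H^s$. If $m>n/2$, part (ii) suffices, because $r\le2n^{-1/2}\le2a$. If $H$ exceeds a fixed small constant, report $[0,1]$ with probability $1-\alpha$ and $\{0\}$ otherwise. We may thus assume that $m\le n/2$ and that $H$ is small.

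For $t\in[H,1-H]$, fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the pairs $(Y_j,\delta_j)$ with $|Y_j-t|\le H$. Let $\hat F(t)$ be its value at $t$, or zero if the fit is not unique.

Consider the Gram matrix in the variable $(Y_j-t)/H$, divided by $nH$. The eigenvalues of its expectation are bounded away from zero and infinity. By Bernstein's inequality, so are its own eigenvalues, outside an event of probability $Ce^{-cnH}$.

Off that event, $\hat F(t)=\sum\nu_j\delta_j$, where the weights reproduce polynomials of the fitted degree and satisfy $\sum|\nu_j|\le C$ and $\sum\nu_j^2\le C/(nH)$. Taylor's formula and Hoeffding's inequality give

$$P\{|\hat F(t)-F(t)|\ge Ca+x\}\le Ce^{-cnHx^2},\qquad 0<x\le1. \tag{6.12}$$

For a large constant $B$, take as a grid the multiples of $Ba$ in $[H,1-H]$. Let $\hat\theta$ be the first grid point with $\hat F\ge q$, or $1$ if there is none.

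If $|\hat\theta-\theta|>2Ba$, then either $\hat F\ge q$ at a grid point below $\theta-Ba$, or $\hat F<q$ at the grid point in $(\theta+Ba,\theta+2Ba]$. The latter point exists for small $H$, because $q/A\le\theta\le1-(1-q)/A$.

At distance at least $iBa$ from $\theta$, we have $|F-q|\ge iBa/A$. Since $nHa^2=\log(1/\epsilon)$, (6.12) gives, for large $B$,

$$P\{|\hat\theta-\theta|>2Ba\}\le C\sum_{i\ge1}\epsilon^{cB^2i^2}\le\epsilon.$$

Report $[\hat\theta-2Ba,\hat\theta+2Ba]$ with probability $1-\alpha$, and $\{0\}$ otherwise. □

**Proof of Corollary 2.** For the lower bound, apply Theorem 1 to the uniform distribution $F_0$, with $\rho$ so small that $\mathcal N_s(F_0,\rho)\subset\mathcal F_s$. For the upper bound, use Theorem 2(i)–(ii), Theorem 2(iii), or the trivial randomized interval above, according to which term attains the minimum in (2.1). □

**Proof of Theorem 3(i).** By (4.1), we have

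$$n_0=o(n),\qquad n_0h_n^3\to\infty,\qquad N\sim n/m,\qquad mh_n\to\infty,\qquad \sigma_n/h_n\to0.$$

By (6.11) and the consistency of $\hat f$ and $\hat g$,

$$h/h_n\to1,\qquad (\tilde\theta-\theta_0)/h\to0,\qquad \hat v/(m\sigma_n^2)\to1 \tag{6.13}$$

in probability. Passing to subsequences, we may condition on the pilot samples and treat (6.13) as deterministic. The Appendix shows that then

$$v/\hat v\to1. \tag{6.14}$$

Fix $x\in\mathbb R$, and put $t=\theta_0+xs_n$ and $y_i=\xi_i(t)/\sqrt{m\hat v}$. Note that $F_0(t)-q=x\sigma_n+o(\sigma_n)$ and

$$\tilde E\{\xi_i(t)-\xi_i(\theta_0)\}^2=|F_0(t)-q|=o(\hat v).$$

Together with (6.8), (6.13) and (6.14), this gives

$$|y_i|\le2(m\hat v)^{-1/2}\to0,\qquad m\tilde Ey_i\to x,\qquad m\tilde Ey_i^2\to1. \tag{6.15}$$

It also gives

$$\sum_{i\le m}y_i=R_n+x+o_p(1),\qquad R_n=\sum_{i\le m}\frac{\xi_i(\theta_0)}{\sqrt{m\hat v}}=O_p(1). \tag{6.16}$$

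Let $\tau_i=1+\beta-i/m$ and $Q_i=\sqrt{\tau_i}\,\Phi^{-1}(M_i^\gamma(t))$. Fix $B$. While $|Q_{i-1}|\le B$, the value $M_{i-1}^\gamma(t)$ lies in a fixed compact subset of $(0,1)$, so for large $n$ the first term attains the minimum in (4.3).

The first two derivatives of $\Phi^{-1}$ at $\Phi(u)$ are $1/\varphi(u)$ and $u/\varphi(u)^2$. Taylor expansion of (3.4) therefore gives

$$Q_i-Q_{i-1}=y_i+\frac{Q_{i-1}}{2\tau_{i-1}}\Big(y_i^2-\frac1m\Big)+O\Big(|y_i|^3+\frac{|y_i|}m+\frac1{m^2}\Big). \tag{6.17}$$

Stop the process when $|Q_i|$ first exceeds $B$. By (6.15), the remainders in (6.17) sum to $o_p(1)$. The partial sums of the second term are uniformly $o_p(1)$: their compensator is $O(|m\tilde Ey_1^2-1|)$, and their martingale part has variance $O(m\tilde Ey_1^4)=o(1)$, so Doob's inequality applies.

By Kolmogorov's inequality, the maximum of the absolute partial sums of the $y_i$ is $O_p(1)$. The limiting probability of stopping thus tends to zero as $B\to\infty$. Hence, by (6.16),

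$$Q_m=\sqrt{1+\beta}\,\Phi^{-1}(\gamma)+R_n+x+o_p(1).$$

Now $T_\gamma\le t$ if and only if $Q_m\ge\sqrt\beta\,\Phi^{-1}(U)$. Applying this on an arbitrarily fine finite grid of values of $x$ gives

$$(T_\gamma-\theta_0)/s_n=\sqrt\beta\,\Phi^{-1}(U)-R_n-\sqrt{1+\beta}\,\Phi^{-1}(\gamma)+o_p(1).$$

Subtracting the expansions for $\gamma=\alpha/2$ and $\gamma=1-\alpha/2$ proves the assertion. □

**Proof of Theorem 3(ii).** Let $b\in C_c^\infty(\mathbb R)$ with $b(0)=1$, and put

$$F_{n,x}=F_0-x\sigma_nb\{(\cdot-\theta_0)/h_n\}.$$

Since $\sigma_n/h_n\to0$, for each fixed $x$ this d.f. eventually lies in $\mathcal N_1(F_0,\rho)$, and $\{\theta(F_{n,x})-\theta_0\}/s_n\to x$.

The likelihood ratio (6.1) is a product of independent factors $1+xu$, where the $u$ are centered and uniformly $o(1)$. By (4.2), their variances sum to

$$\sigma_n^2\Big\{\frac m{f_*h_n}\int b'^2+\frac{ng_*h_n}{q(1-q)}\int b^2\Big\}\{1+o(1)\}\ \to\ I_b=\frac12\int(b'^2+b^2).$$

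Thus the family is locally asymptotically normal with information $I_b$.

By contiguity and the coverage assumption, the midpoint $\hat\theta_n$ of $S_n$ satisfies

$$\limsup_nP_{F_{n,x}}\{|\hat\theta_n-\theta(F_{n,x})|>\kappa s_n/2\}\le\alpha\qquad\text{for every }x.$$

The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that the supremum, over finite sets of $x$, of the limiting maximum risk is at least the risk of a $N(0,1/I_b)$ error. Here this gives $\alpha\ge2\Phi(-\kappa\sqrt{I_b}/2)$.

Let $b$ approach $e^{-|\cdot|}$ in the Sobolev space $H^1$. Then $I_b\to1$, and so $\kappa\ge2z_*$. □

## Appendix

**Proof of (6.11).** Let $V(t)$ be the sum (3.1) minus its value at $\theta$. For $t\in[0,1]$,

$$EV(t)=n_0\int_\theta^t(F-q)\,dG\ge\frac{n_0(t-\theta)^2}{2A^2}.$$

After symmetrization and conditioning on the data, $V-EV$ is replaced by a random walk on each side of $\theta$. Doob's inequality gives

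$$E\sup_{|t-\theta|\le2x}|V(t)-EV(t)|^2\le Cn_0x.$$

Since $V(\tilde\theta)\le0$, it follows that $P\{x<|\tilde\theta-\theta|\le2x\}\le C/(n_0x^3)$. Summing over dyadic shells and integrating proves (6.11). □

The constant in (6.11) does not depend on $q$, which yields the estimates needed in Section 4. Put $u=n_0^{-1/4}$, and let $\tilde\theta'$ be the pilot estimate at level $q+u$. Take $\hat f=u/(\tilde\theta'-\tilde\theta)$. Take $\hat g$ to be the proportion of pilot examination times within $u$ of $\tilde\theta$, divided by $2u$. Replace either estimate by $1$ if it is not positive and finite. Both are consistent, because $n_0^{-1/3}=o(u)$.

**Proof of (6.14).** We use (6.10) and the event $\mathcal A$ defined after it. Here $Nh\asymp h^{-1}\to\infty$. Thus $\tilde P(\mathcal A^c)=o(h)$, and $\mathcal A^c$ contributes $o(h)$ to $v$.

By Chebyshev's inequality and (6.13), the following limits hold in probability, for each fixed $u$:

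$$\frac{\sum K_j}{Nh}\to2g_*,\qquad \frac{\sum K_j^2F_0(Y_j)\{1-F_0(Y_j)\}}{Nh}\to g_*q(1-q),\qquad |Z(\theta_0+hu)|\to\tfrac12e^{-|u|}.$$

On $\mathcal A$ we have $Nh\sum\pi_j^2\le C$. By bounded convergence, the first term of (6.10) is asymptotic to $q(1-q)/(4g_*Nh)$, which is asymptotic to $f_*h/4$.

Next, on $\mathcal A$,

$$Z(\theta_0+hu)^2\le\frac{C}{Nh}\sum_jK_jI\{|Y_j-\theta_0|\ge h|u|\},$$

and the right side has expectation at most $Ce^{-|u|}$. Dominated convergence gives

$$h^{-1}\tilde E\{Z(X_1)^2I_{\mathcal A}\}\to\frac{f_*}4\int e^{-2|u|}\,du=\frac{f_*}4.$$

Finally, by Jensen's inequality, the squared conditional mean of $Z(X_1)$ is at most $C\sum\pi_j(Y_j-\theta_0)^2$. Its expectation over $\mathcal A$ is $O(h^2)$. Hence $v\sim f_*h/2\sim\hat v$. □
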